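# The Minimax Cost of Learning Stochastic Constraints in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex stochastic optimization in a network whose neighboring agents are coupled by known proximity constraints and by constraints in expectation. Every cost and every stochastic constraint has its own independent data stream, and the streams may run at very different rates. We assume bounded second moments and a known strictly feasible default decision. The output must satisfy the proximity constraints surely and each stochastic constraint with probability $1-\delta$. For every graph and every assignment of tolerances and sample sizes, we determine the minimax excess cost up to absolute constants. The answer is a sum of explicit local terms, in which the harm done by a poorly sampled link decays geometrically with distance. Given the graph and the sample sizes, an asynchronous first-order saddle point method attains it in any dimension, up to an additive term of order $\tau/T$ per agent for delay $\tau$ and horizon $T$. On the worst graphs of degree $\Delta$, with proximity tolerance $\beta$ and margin $\gamma$, accuracy $\varepsilon$ per agent takes $\Theta\big((\beta^{-1}\ln\Delta+\ln(1/\delta))/(\gamma\varepsilon)^2\big)$ samples per stream, whatever the network size. When sampling rates are random, the optimal exponent of $T$ on large tree-like networks has a phase transition, and can lie far below $1/2$.

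## I. Introduction

In wireless and sensor networks, neighboring devices share requirements that can only be checked from data, such as a cap on average interference. Some links are measured many times per second and others rarely. A device next to a poorly measured link has to act conservatively. If its neighbors must stay close to it, they have to act conservatively too. This paper determines how far that effect spreads and what it costs.

Koppel, Sadler and Ribeiro [2] replaced the consensus constraints of decentralized optimization by proximity constraints. Bedi, Koppel and Rajawat [1] allowed the constraints to be stochastic and the information to be delayed, so that agents of different classes could work on different time-scales. Their saddle point method has time-averaged sub-optimality $O(T^{-1/2})$ and violation $O(T^{-1/4})$, with constants that grow with the network size and the delay. The violation is measured at delayed iterates, and they note the difficulty of bounding it at a single averaged decision. The same exponents hold under compressed communication [3].

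In centralized problems both errors can be made $O(T^{-1/2})$ [4], [5], and uniform tightening removes the violation on average [6]. Sample average approximation gives feasibility with high probability, at a cost that depends on the dimension [7]. Lower bounds for finding the tightest of many noisy constraints on one variable appear in [8]. These results treat the constraints as a single block. They do not say what an agent loses because of a slow link ten hops away.

Locality has mainly been studied without noise, for packing and covering programs [9] and for smooth strongly convex programs with linear constraints [10], [11]. Optimal time complexities for workers of unequal speed are known when all workers seek one common decision [12].

We settle the statistical question for the pairwise problem of [1], under two additional assumptions: a strictly feasible default is known, and the data streams are independent. Our guarantees concern the decision that the agents finally deploy.

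- For each graph and each profile of tolerances and sample sizes, we give a formula for the minimax excess cost, up to absolute constants (Theorems 1 and 2). The lower bound also holds for centralized procedures.
- The upper bound is attained by a decentralized first-order method, up to an additive delay term. Its feasibility guarantee holds at every instant, even if messages are lost.
- The formula gives a sample complexity that does not depend on the network size, and a phase transition under random sampling rates (Corollaries 1 and 2).

The main new device is a pair of reset rules. Whenever a local dual quantity reaches a fixed threshold, it is set to zero and its weight is multiplied by a constant. The number of resets certifies the violation on that link, and the weights pay for repairing it.

The other ingredients are borrowed. Messages follow Peaceman–Rachford splitting [13], read as the wave variables of teleoperation [14]. Many local steps per message appear in communication sliding [15]. Multiplicative constraint weights go back to the exponential multiplier method [16], and Sherman [17] let such weights set the primal metric. Mixing with a Slater point is standard, and our local form of it uses monotone asynchronous iteration [18]. The lower bound uses the mixture method of sparse detection [19].

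Section II formulates the problem and Section III develops the method. Section IV states the main results, Section V applies them to large networks, and Section VI concludes. Proofs are in the appendices.

## II. Multi-Agent Optimization with Unequal Sampling Rates

Let $\mathcal G$ be a connected undirected graph with $N\ge2$ agents, $M$ links and maximum degree at most $\Delta$. Agent $i$ chooses $x_i$ in a convex compact set $\mathcal X_i$ of any finite dimension. For a link $e=\{i,j\}$ write $x_e=(x_i,x_j)$. All norms are Euclidean. The agents want to solve

$$
F^*=\min_x\ F(x):=\sum_i F_i(x_i)\quad\text{s.t.}\quad \varphi_e(x_e)\le0,\quad H_e(x_e)\le0\quad\text{for all }e. \tag{1}
$$

Here $F_i=\mathbb E f_i(\cdot,\theta_i)$ and $H_e=\mathbb E h_e(\cdot,\theta_e)$, and the laws of $\theta_i$ and $\theta_e$ are unknown. The proximity function $\varphi_e$ is known. An example is $\|x_i-x_j\|-\beta_e$.

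Each agent has a default decision, such as not transmitting, which we take to be the origin. Link $e$ has a *tolerance* $\beta_e\in(0,1/2]$ and a *margin* $\gamma_e\in(0,1/8]$, meaning that

$$
\varphi_e(0,0)\le-\beta_e,\qquad H_e(x_i,0)\le-\gamma_e,\qquad H_e(0,x_j)\le-\gamma_e \tag{2}
$$

whenever $\|x_i\|,\|x_j\|\le\beta_e$. Put $\beta=\min_e\beta_e$ and $\sigma=\min_e\min\{\beta_e,\gamma_e\}$.

Agent $i$ receives $n_i\ge1$ samples and link $e$ receives $n_e\ge1$ samples. Fix $\delta\in(0,1/4]$. A procedure with output $y$ is *$\delta$-safe* if, on every instance, each constraint $\varphi_e(y_e)\le0$ holds almost surely and each constraint $H_e(y_e)\le0$ holds with probability at least $1-\delta$. The minimax excess cost is

$$
\mathcal R=\inf_{\delta\text{-safe}}\ \sup_{\text{instances}}\ \mathbb E[F(y)-F^*]. \tag{3}
$$

The graph, tolerances, margins and sample sizes are fixed in (3). The supremum is over the sets, functions and laws allowed by Assumptions 1–4 below. Procedures may be centralized and may know everything except the laws.

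We now define the quantity that governs (3). The *influence* $\rho_{ie}$ of link $e$ on agent $i$ is the largest value of $\prod_{e'}(1-\beta_{e'})$ along a path from $i$ to an endpoint of $e$. It equals $1$ if $i\in e$. The *exposure* of agent $i$ is

$$
s_i=\min\Big\{s>0:\ \sum_{e:\ \rho_{ie}>s}\exp\Big(-\frac{n_e\gamma_e^2s^2}{\rho_{ie}^2}\Big)\le\delta\Big\}. \tag{4}
$$

The sum is nonincreasing and right-continuous in $s$. It tends to $M$ as $s\downarrow0$ and vanishes at $s=1$, so $s_i\in(0,1]$ is well defined. Roughly, $s_i$ is the largest retreat toward the default that some link could force on agent $i$ without the data revealing it. We will show that $\mathcal R$ has the order of

$$
\Psi=\sum_i\big(n_i^{-1/2}+s_i\big). \tag{5}
$$

**Remark 1.** Condition (2) is a quantitative Slater condition. If all constraints are $1$-Lipschitz in each argument and at most $-2\gamma$ at the origin, with $\gamma\le1/8$, then it holds with $\beta_e=\gamma_e=\gamma$. As $\beta_e\to0$, which is the consensus limit, all influences tend to $1$ and every agent is exposed to the worst link in the network. Confidence in (3) is per link. Replacing $\delta$ by $\delta/M$ makes all constraints hold simultaneously with probability $1-\delta$.

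## III. Asynchronous Reweighted Saddle Point Method

Each link runs a process, hosted by one of its endpoints. This process keeps a copy $z_e$ of the two decisions in the set

$$\mathcal K_e=\{z\in\mathcal X_i\times\mathcal X_j:\varphi_e(z)\le0\}.$$

The method has a learning phase and a back-off phase.

To reconcile unequal rates, each process measures its own progress by a number $\omega\in[0,1]$. A process with $n$ samples divides $[0,1]$ into $n$ equal *cells*, one per sample. The interval is also divided into $R$ equal *rounds*, one per exchange of messages. A fast process uses many samples in one round. A slow process reuses one subgradient over many rounds.

Every process has a center $c$, initially $0$. Link $e$ also has:

- a multiplier $\lambda_e=0$, a level $k_e=\ln(1/\delta)$ and a weight $\mu_e=w_e$;
- a reference point $v_e=(v_e^i,v_e^j)=0$, a counter $m_e=1$ and a stiffness $\kappa_e=\kappa_0:=16/(\sigma\Delta R)$.

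The initial weights $w_e\ge0$ are specified in Section IV.

**Agent update.** At the start of a cell, agent $i$ uses a new sample to evaluate a subgradient $g$ at $c_i$. During the cell it sets

$$
x_i(\omega)=\arg\min_{x\in\mathcal X_i}\ \frac{\sqrt{n_i}}2\Big\|x-c_i+\frac g{\sqrt{n_i}}\Big\|^2+2R\sum_{e\ni i}\kappa_e\|x-v_e^i\|^2. \tag{6}
$$

At the end of the cell, $c_i$ becomes the mean of $x_i(\omega)$ over the cell.

**Link update.** At the start of a cell, link $e$ sets $\eta=\sqrt{k_e/n_e}$ and $\mu_e\leftarrow\mu_e/(1+\eta^2)$. It uses a new sample to evaluate the constraint value $\hat h$ and a subgradient $g$ at $c_e$. During the cell it sets

$$
z_e(\omega)=\arg\min_{z\in\mathcal K_e}\ n_e\mu_e\|z-c_e+\eta\lambda_eg\|^2+2R\kappa_e\|z-v_e'\|^2, \tag{7}
$$

where $v'_e$ is defined in Algorithm 1. At the end of the cell, $c_e$ becomes the mean of $z_e(\omega)$ over the cell, and

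$$
\begin{aligned}
&\lambda_e\leftarrow\big[\lambda_e+\min\{\eta\hat h,1\}\big]_+;\\
&\text{if }\lambda_e\ge9,\text{ then }(\lambda_e,k_e,\mu_e)\leftarrow(0,\ k_e+1,\ 9\mu_e).
\end{aligned}\tag{8}
$$

Each of (6) and (7) is one projection of a weighted average. Its solution changes only at the boundary of a cell or a round, so a process performs at most $n+R$ projections.

> **Algorithm 1: learning phase.** For each of the $R$ rounds:
>
> 1. Once agent $i$ has the current $(v_e^i,\kappa_e)$ from its links, it advances through the round by (6). It sends them the mean $\hat x_i$ of $x_i(\omega)$ over the round.
> 2. Once link $e$ has $\hat x_e=(\hat x_i,\hat x_j)$, it sets $v_e'=2\hat x_e-v_e$ and advances through the round by (7)–(8). Let $\hat z_e$ be the mean of $z_e(\omega)$ over the round.
> 3. The link sets $v_e\leftarrow2\hat z_e-v_e'$. If $\|v_e\|\ge5$, it resets $(v_e,m_e,\kappa_e)\leftarrow(0,\ m_e+1,\ 3\kappa_e)$. It sends $(v_e,\kappa_e)$ to its endpoints.

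A process waits only for its own samples and its neighbors' messages, and never reads a clock. The values it computes depend on the samples but not on the delays.

Let $\bar x_i=\int_0^1x_i\,d\omega$ and $\bar z_e=\int_0^1z_e\,d\omega$. From its final counters, each link computes and sends to its endpoints

$$
b_e=\min\Big\{1,\frac{32}{\gamma_e}\sqrt{\frac{k_e}{n_e}}\Big\},\qquad b_e'=\min\Big\{1,\frac{16m_e}{\sigma R}\Big\}. \tag{9}
$$

**Back-off phase.** Agent $i$ holds two numbers $p_i,q_i$, both initially $1$. At every instant it deploys

$$
y_i=\big(1-\min\{1,p_i+q_i\}\big)\bar x_i. \tag{10}
$$

Thus it plays the default while it learns. When it has received (9) from all its links, and after each later message, it sets

$$
\begin{aligned}
p_i&\leftarrow\max_{e=\{i,j\}}\max\{b_e,(1-\beta_e)\tilde p_j\},\\
q_i&\leftarrow\max_{e=\{i,j\}}\max\{b_e',(1-\beta/2)\tilde q_j\},
\end{aligned}\tag{11}
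$$

and sends any change to its neighbors. Here $\tilde p_j,\tilde q_j$ are the smallest values received from $j$ so far, or $1$ if none has arrived.

## IV. Minimax Optimality in Expectation

We use the following assumptions throughout.

**Assumption 1** (*Decision sets*). Each $\mathcal X_i$ is convex and compact, contains $0$, and lies in the unit ball.

**Assumption 2** (*Convexity and moments*). The functions $f_i(\cdot,\theta)$ and $h_e(\cdot,\theta)$ are convex, with finite means and measurable subgradient selections. At every point, the second moments of $\|\nabla f_i\|$, $\|\nabla h_e\|$ and $h_e$ are at most $1$. Each $\varphi_e$ is convex and $1$-Lipschitz in each of its two arguments.

**Assumption 3** (*Known default*). Condition (2) holds.

**Assumption 4** (*Data streams*). Each stream is i.i.d., and the streams are independent.

Assumption 2 is a normalized form of the moment conditions in [1]. It implies that $F_i$ and $H_e$ are $1$-Lipschitz and that $|H_e|\le1$. We need no smoothness and no bound on the optimal multipliers.

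In the statements below, $k_e$ and $m_e$ denote final values. The first lemma shows that resets are paid for, at an exponential rate, by a decrease in the cost of $\bar x$.

**Lemma 1.** *For any weights $w_e\ge0$,*

$$
\mathbb E\Big[F(\bar x)-F^*+\sum_e\big(w_e\delta^2\mathrm e^{k_e}+\kappa_03^{m_e-1}\big)\Big]\le2\sum_in_i^{-1/2}+3\sum_ew_e+3M\kappa_0. \tag{12}
$$

*Proof.* See Appendix A.

The second lemma shows that the same counters certify the error on each link.

**Lemma 2.** *For each link, $\varphi_e(\bar x_e)\le8m_e/R$ and $H_e(\bar x_e)\le H_e(\bar z_e)+8m_e/R$. With probability at least $1-\delta$, also $H_e(\bar z_e)\le32\sqrt{k_e/n_e}$.*

*Proof.* See Appendix B.

The third lemma shows that a retreat toward the default restores feasibility, provided its size changes slowly across links.

**Lemma 3.** *Let $e=\{i,j\}$. Suppose that $p_i,p_j,q_i,q_j\ge0$ satisfy, for both orderings of $i$ and $j$,*

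$$
p_j\ge(1-\beta_e)p_i,\qquad q_j\ge(1-\beta/2)q_i,\qquad q_i\ge b_e'. \tag{13}
$$

*Then the point (10) has $\varphi_e(y_e)\le0$. If also $p_i,p_j\ge\min\{1,H_e(\bar z_e)/\gamma_e\}$, then $H_e(y_e)\le0$.*

*Proof.* See Appendix C.

It remains to choose the weights so that the exponential terms in (12) cover the cost of the retreat. Set

$$
\mathcal E_i=\{e:\rho_{ie}>s_i\},\qquad A_{ie}=\frac{n_e\gamma_e^2s_i^2}{\rho_{ie}^2},\qquad w_e=8\sum_{i:\ e\in\mathcal E_i}s_i\,\mathrm e^{-A_{ie}}. \tag{14}
$$

**Theorem 1.** *Let Assumptions 1–4 hold, and run the method with weights (14).*

*(a) For arbitrary delays and message losses, the proximity constraints hold at every instant. For each link, with probability at least $1-\delta$, the constraint $H_e(y_e)\le0$ holds at every instant.*

*(b) Suppose that all samples arrive by time $T$, and that each message, with the computation it triggers, takes time at most $\tau$. Then from time $T+(3R+1)\tau$ onward,*

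$$
\mathbb E[F(y)-F^*]\le2\sum_in_i^{-1/2}+62\sum_is_i+\frac{48N\ln(4\Delta)}{\beta\sigma R}. \tag{15}
$$

*If moreover $|h_e|\le1$ for all $e$, the same bound holds for $\mathbb E|F(y)-F^*|$ with $66$ in place of $62$.*

*Proof.* See Appendix D.

With $R=\lceil T/\tau\rceil$, the bound applies by time $4(T+\tau)$. For fixed $\Delta,\beta,\sigma$, its last term is $O(\tau/T)$ per agent. The delay does not multiply the statistical error.

The weights (14) are computed in advance from the graph, tolerances, margins and sample sizes. The next result gives weights that a link can compute from its own parameters and $\Delta$. Let $d(i,e)$ be the hop distance from $i$ to the nearer endpoint of $e$.

**Proposition 1.** *With $w_e=\frac{32}\Delta\min\{1,1/(\gamma_e\sqrt{n_e})\}$, Theorem 1(a) still holds. So does (15), with $62\sum_is_i$ replaced by $80\sum_i\tilde s_i$, where*

$$
\tilde s_i=\max_e\ \rho_{ie}\min\Bigg\{1,\sqrt{\frac{2\ln(1/\delta)+(d(i,e)+1)\ln(4\Delta)}{n_e\gamma_e^2}}\Bigg\}. \tag{16}
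$$

*Proof.* See Appendix D.

The statistical terms in (15) cannot be improved on any network by more than a constant factor.

**Theorem 2.** *For every connected graph, all $\beta_e\in(0,1/2]$ and $\gamma_e\in(0,1/8]$, all sample sizes $n_i,n_e\ge1$ and every $\delta\in(0,1/4]$, the minimax excess cost under Assumptions 1–4 satisfies*

$$
\frac{\Psi}{512}\le\mathcal R\le62\,\Psi. \tag{17}
$$

*Moreover, there is one instance, with scalar decisions and bounded samples, on which every $\delta$-safe procedure makes every agent $i$ lose at least $s_i/256$ in expectation.*

*Proof.* See Appendix E.

Theorem 2 is specific to the network, but it takes the worst case over the functions, including $\varphi_e$. A particular choice of constraints may be easier.

## V. Sampling Requirements of Large Networks

In this section $\beta_e=\beta$ and $\gamma_e=\gamma$ on all links, and $\Delta\ge3$. Then $\rho_{ie}=(1-\beta)^{d(i,e)}$. The upper bounds in both corollaries are attained with the local weights of Proposition 1.

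### A. Equal sampling rates

**Corollary 1.** *Let $n_i=n_e=n$. Over graphs of maximum degree $\Delta$, the supremum of $\mathcal R/N$ is, up to absolute constants,*

$$
\min\Bigg\{1,\sqrt{\frac{\beta^{-1}\ln\Delta+\ln(1/\delta)}{\gamma^2n}}\Bigg\}. \tag{18}
$$

*The lower bound holds on every $\Delta$-regular graph of girth greater than $2/\beta+2$. For $\beta\le1/8$, it also holds on a suitable tree with the approximate consensus constraints $|x_i-x_j|\le\beta$.*

*Proof.* See Appendix F.

A union bound over all constraints would put $\ln M$ in (18). It is replaced by the logarithm of the number of links within $1/\beta$ hops. When $\beta$ and $\gamma$ have the same order, as in Remark 1, and $\delta$ is fixed, a small error $\varepsilon$ per agent takes $\Theta(\ln\Delta/(\gamma^3\varepsilon^2))$ samples per stream.

### B. Random sampling rates

Now let $T$ be an integer, $n_i=T$ and $n_e=\lceil U_eT\rceil$. The rates $U_e$ are independent, with $\Pr(U_e\le u)=u^\alpha$ on $[0,1]$. A larger $\alpha$ makes slow links rarer.

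**Corollary 2.** *Fix $\alpha>0$ and $\Delta,\beta,\gamma,\delta$, and let $T\to\infty$. On $\Delta$-regular graphs of girth greater than $2\alpha\log_{\Delta-1}T+4$, the mean of $\mathcal R/N$ over the rates is $T^{-\xi+o(1)}$, where*

$$
\xi=\min\Big\{\frac12,\ \alpha,\ \alpha\,\frac{\ln(1/(1-\beta))}{\ln(\Delta-1)}\Big\}. \tag{19}
$$

*On square grids of any size, the exponent is $\min\{1/2,\alpha\}$.*

*Proof.* See Appendix F.

For example, take uniformly distributed rates, so that $\alpha=1$. Grids keep the exponent $1/2$ at every tolerance. The tree-like networks above, whose size grows with $T$, keep it exactly when $\beta\ge1-(\Delta-1)^{-1/2}$. With $\Delta=3$ and $\beta=0.05$, the best exponent is about $0.074$, even for a centralized procedure. The reason is that the slowest link within $d$ hops gets worse with $d$ faster than its influence decays.

## VI. Conclusion

We determined, up to absolute constants, the minimax cost of satisfying pairwise stochastic constraints on any network with any sampling rates, given a known default and independent streams. Proximity constraints confine the effect of a slow link to a region whose range is set by the tolerances. Whether this preserves the usual $T^{-1/2}$ rate depends on how fast the network's neighborhoods grow.

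A saddle point method with local resets attains the minimax cost without a common clock, up to an additive delay term. We have not shown that this delay term is optimal. We have also not treated constraints on whole neighborhoods, or sample sizes that are unknown when learning starts.

## Appendix A: Proof of Lemma 1

Fix an optimal $x^*$. Then $x_e^*\in\mathcal K_e$ and $\|x_e^*\|^2\le2$. Define

$$
\begin{aligned}
W_i&=\int_0^1\sum_{e\ni i}4R\kappa_e\langle x_i-v_e^i,\ x_i-x_i^*\rangle\,d\omega,\\
W_e&=\int_0^14R\kappa_e\langle z_e-v_e',\ z_e-x_e^*\rangle\,d\omega,
\end{aligned}
$$

where $\kappa_e,v_e,v_e'$ take the values in force at $\omega$. We bound these integrals from above cell by cell, and from below round by round.

*One cell.* Both (6) and (7) minimize $n\mu\|x-c+\psi\|^2$ plus the terms containing $\kappa_e$. For an agent, $\mu=1/(2\sqrt n)$ and $\psi=g/\sqrt n$. For a link, $\psi=\eta\lambda_eg$. Test the optimality condition at the corresponding block of $x^*$. It bounds the integrand of $W$ by

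$$
-2n\mu\langle x-c+\psi,\ x-x^*\rangle\le n\mu\big(\|c-\psi-x^*\|^2-\|x-x^*\|^2\big).
$$

Integrate over the cell, which has length $1/n$, and apply Jensen's inequality. With $c^+$ the next center,

$$
W^{\rm cell}+\mu\|c^+-x^*\|^2\le\mu\|c-\psi-x^*\|^2. \tag{20}
$$

By the order of operations in Algorithm 1, the state of a process at the start of its $l$-th cell is determined by its first $l-1$ samples and the other streams. Write $\mathbb E_l$ for expectation given these variables. By Assumption 4, the $l$-th sample is independent of them. All state variables are bounded, so the expectations below exist.

*Agents.* Write $c_l$ for the center at the start of cell $l$. Expand (20), take expectations and sum over the cells. Since $\mathbb E_lg$ is a subgradient of $F_i$ at $c_l$,

$$
\mathbb E\Big[W_i+\frac1{n_i}\sum_{l=1}^{n_i}\big(F_i(c_l)-F_i(x_i^*)\big)\Big]\le n_i^{-1/2}.
$$

The point $\bar x_i$ is the mean of $c_2,\dots,c_{n_i+1}$, and $F_i(c_{n_i+1})-F_i(c_1)\le1$. Hence

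$$
\mathbb E[W_i+F_i(\bar x_i)-F_i(x_i^*)]\le2n_i^{-1/2}. \tag{21}
$$

*Links.* Put $V=1+\|c_e-x_e^*\|^2+\lambda_e^2$. Let $V^+$ be its value at the end of a cell, before any reset. The new multiplier has square at most $(\lambda_e+\eta\hat h)^2$. By convexity,

$$\mathbb E_l[\hat h-\langle g,c_e-x_e^*\rangle]\le H_e(x_e^*)\le0.$$

So (20) gives

$$
\mathbb E_l[W^{\rm cell}+\mu_eV^+]\le\mu_e\big(V+\eta^2(\lambda_e^2+1)\big)\le(1+\eta^2)\mu_eV.
$$

The right side is the value of $\mu_eV$ just before the division at the start of the cell.

A reset does not increase $\mu_eV$. Indeed, $D=\|c_e-x_e^*\|^2\le8$ implies $9(1+D)\le1+D+81$. Initially $\mu_eV\le3w_e$, and always $V\ge1$. Thus $\mathbb E[W_e+\mu_e^{\rm final}]\le3w_e$.

There are $k_e-\ln(1/\delta)$ resets, and the product of all factors $1+\eta^2$ is at most $\mathrm e^{k_e}$. Since $9>\mathrm e^2$, we get $\mu_e^{\rm final}\ge w_e\delta^2\mathrm e^{k_e}$. Therefore

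$$
\mathbb E[W_e+w_e\delta^2\mathrm e^{k_e}]\le3w_e. \tag{22}
$$

*One round.* The map $x\mapsto\langle x-v,x-x^*\rangle$ is convex, and

$$4\langle x-v,x-x^*\rangle=\|2x-v-x^*\|^2-\|v-x^*\|^2.$$

By Jensen's inequality, in one round the terms of link $e$ in its two endpoints' integrals total at least

$$\kappa_e\big(\|v_e'-x_e^*\|^2-\|v_e-x_e^*\|^2\big).$$

Likewise, the link's own integral over the round is at least

$$\kappa_e\big(\|2\hat z_e-v_e'-x_e^*\|^2-\|v_e'-x_e^*\|^2\big).$$

The sum of these two bounds is the change in $\kappa_e(1+\|v_e-x_e^*\|^2)$ before any reset. A reset does not increase this quantity, because $1+(5-\sqrt2)^2\ge9\ge3(1+\|x_e^*\|^2)$. Its initial value is at most $3\kappa_0$, and its final value is at least $\kappa_03^{m_e-1}$. Hence

$$
\sum_iW_i+\sum_eW_e\ge\sum_e\kappa_0(3^{m_e-1}-3).
$$

Summing (21) and (22) and using this inequality proves (12). ∎

## Appendix B: Proof of Lemma 2

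Before any reset, a round changes $v_e$ by $2(\hat z_e-\hat x_e)$, which has norm at most $4\sqrt2$. So $2R(\bar z_e-\bar x_e)$ is the sum of the final $v_e$ and the $m_e-1$ values discarded at resets. Each of these has norm at most $5+4\sqrt2$.

The norms of the two blocks of $\bar z_e-\bar x_e$ therefore sum to at most

$$\frac{\sqrt2\,(5+4\sqrt2)\,m_e}{2R}\le\frac{8m_e}R.$$

Since $\bar z_e\in\mathcal K_e$, the first two claims follow from Lipschitz continuity.

For the last claim write $n=n_e$ and $k_0=\ln(1/\delta)>1$. Let $u_l$ be the value $\hat h_l$ clipped to $[-9/\eta_l,\ 1/\eta_l]$. A cell starts with $0\le\lambda_e<9$. Before any reset, its new multiplier $\lambda_e^+$ satisfies

$$\lambda_e+\eta_lu_l\le\lambda_e^+<10.$$

Each level starts with $\lambda_e=0$, so the sum of $u_l$ over the cells of level $k$ is at most $10\sqrt{n/k}$. Using $k^{-1/2}\le2(\sqrt k-\sqrt{k-1})$ and summing over levels, we obtain $\sum_lu_l\le20\sqrt{k_en}$.

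Next, $u_l\ge\hat h_l-\eta_l\hat h_l^2/4$, so $H_e(c_l)\le\mathbb E_lu_l+\eta_l/4$. The point $\bar z_e$ is the mean of $c_2,\dots,c_{n+1}$, and $|H_e|\le1$. With $Z_e=\sum_l(\mathbb E_lu_l-u_l)$, these facts give

$$
nH_e(\bar z_e)\le2+\sum_{l=1}^nH_e(c_l)\le Z_e+22.25\sqrt{k_en}. \tag{23}
$$

Set $\zeta=\frac19\sqrt{k_0/n}$, so that $-\zeta u_l\le1$. We have $\mathrm e^x\le1+x+x^2$ for $x\le1$, and $\mathbb E_lu_l^2\le1$. Thus

$$\mathbb E_l\exp\big(\zeta(\mathbb E_lu_l-u_l)\big)\le\mathrm e^{\zeta^2}.$$

By Markov's inequality, with probability at least $1-\delta$,

$$Z_e\le\zeta n+k_0/\zeta=(9+\tfrac19)\sqrt{k_0n}.$$

Substituting in (23) and using $k_0\le k_e$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

Put $a_i=\min\{1,p_i+q_i\}>0$, and label the endpoints so that $a_i\ge a_j$. By (13), $a_j\ge(1-\beta_e)a_i$. Hence $r=(a_i-a_j)/a_i$ lies in $[0,\beta_e]$, and

$$
y_e=(1-a_i)\bar x_e+a_i\,(0,r\bar x_j).
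$$

Convexity, condition (2) and the Lipschitz property of $\varphi_e$ give

$$
\begin{aligned}
\varphi_e(y_e)&\le(1-a_i)\varphi_e(\bar x_e)-\beta_ea_i+(a_i-a_j),\\
H_e(y_e)&\le(1-a_i)H_e(\bar x_e)-\gamma_ea_i.
\end{aligned}
$$

If $a_i=1$, both right sides are nonpositive.

Otherwise $a_i=p_i+q_i$ and $a_j=p_j+q_j$, and $q_i\ge16m_e/(\sigma R)$. By (13), $a_i-a_j\le\beta_ep_i+\beta q_i/2$. Lemma 2 then yields

$$\varphi_e(y_e)\le8m_e/R-\beta q_i/2\le0.$$

Under the additional hypothesis, $H_e(\bar x_e)\le\gamma_ep_i+8m_e/R\le\gamma_ea_i$. Hence $H_e(y_e)\le0$. ∎

## Appendix D: Proofs of Theorem 1 and Proposition 1

*Feasibility.* The numbers $p_i,q_i$ never increase, so a received value is at least the sender's current value. Therefore (13) and the inequalities $p_i\ge b_e$, for $e\ni i$, hold at every instant. Lemmas 2 and 3 prove part (a), for any weights.

*Size of the retreat.* Under the timing assumptions of (b), every agent has performed (11) by time $T+(2R+1)\tau$. Induction over the next $R$ intervals of length $\tau$ gives

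$$
\begin{aligned}
p_i&\le\max\big\{(1-\beta)^R,\ \max_e\rho_{ie}b_e\big\},\\
q_i&\le\max\big\{(1-\beta/2)^R,\ \max_e(1-\beta/2)^{d(i,e)}b_e'\big\}.
\end{aligned}
$$

Also $F(y)\le F(\bar x)+\sum_i(p_i+q_i)$ and $(1-\beta/2)^R\le2/(\sigma R)$. Consequently,

$$
F(y)\le F(\bar x)+\frac{4N}{\sigma R}+\sum_i\max_e\rho_{ie}b_e+\sum_i\max_e(1-\beta/2)^{d(i,e)}b_e'. \tag{24}
$$

*The first sum.* By (4), $\sum_{e\in\mathcal E_i}\mathrm e^{-A_{ie}}\le\delta$. It follows that $A_{ie}\ge\ln(1/\delta)>1$ for $e\in\mathcal E_i$, and that $\sum_ew_e\le2\sum_is_i$.

If $e\notin\mathcal E_i$, then $\rho_{ie}b_e\le s_i$. If $e\in\mathcal E_i$, use $\sqrt x\le1+x/4$ and the inequality $k/A\le3+\mathrm e^{k-3A}$, valid for $A\ge1$. They give

$$
\rho_{ie}b_e\le32s_i\sqrt{k_e/A_{ie}}\le56s_i+8s_i\mathrm e^{-A_{ie}}\,\delta^2\mathrm e^{k_e}.
$$

Summing over agents and using (14),

$$
\sum_i\max_e\rho_{ie}b_e\le56\sum_is_i+\sum_ew_e\delta^2\mathrm e^{k_e}. \tag{25}
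$$

*The second sum.* At most $2\Delta^d$ agents lie at distance $d$ from a given link. Therefore

$$
\sum_i(4\Delta)^{-d(i,e)-1}\le1/\Delta. \tag{26}
$$

For every $d\ge0$, the inequality $x\le\mathrm e^x$ gives

$$m_e\le1+(d+1)\ln(4\Delta)+3^{m_e-1}(4\Delta)^{-d-1}.$$

Apply this with $d=d(i,e)$, and note that $(d+1)(1-\beta/2)^d\le2/\beta$. By (26), the second sum in (24) is at most

$$
\frac{16N}{\sigma R}\Big(1+\frac{2\ln(4\Delta)}\beta\Big)+\sum_e\kappa_03^{m_e-1}. \tag{27}
$$

*Combining the bounds.* Insert (25) and (27) in (24), take expectations, and apply Lemma 1. The statistical terms total at most $2\sum_in_i^{-1/2}+62\sum_is_i$. Since $3M\kappa_0\le24N/(\sigma R)$, the remaining terms total at most

$$
\frac N{\sigma R}\Big(44+\frac{32\ln(4\Delta)}\beta\Big)\le\frac{48N\ln(4\Delta)}{\beta\sigma R}.
$$

This proves (15).

*Absolute error.* Suppose that $|h_e|\le1$, and put $X_e=[Z_e]_+^2/(2n_e)$. The Azuma–Hoeffding inequality gives $\Pr(X_e>x)\le\mathrm e^{-x}$. Define

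$$
p_i'=\max_e\rho_{ie}\min\big\{1,\gamma_e^{-1}\sqrt{2X_e/n_e}\big\}.
$$

By (23) and Lemma 3, replacing $p$ by $p+p'$ in (10) always gives a feasible point. Hence $F^*-F(y)\le\sum_ip_i'$. Splitting the links according to membership in $\mathcal E_i$ gives

$$
p_i'\le s_i\Big(2+2\sum_{e\in\mathcal E_i}[X_e-A_{ie}]_+\Big)^{1/2}.
$$

The inner sum has mean at most $\delta$, so $\mathbb Ep_i'\le2s_i$. The identity $|x|=x+2[-x]_+$ completes the proof of Theorem 1.

*Local weights.* Put $B_{ie}=2\ln(1/\delta)+(d(i,e)+1)\ln(4\Delta)$. If $\gamma_e\sqrt{n_e}<1$, then $\rho_{ie}b_e\le\tilde s_i$. Otherwise, the inequality $\sqrt k\le\sqrt B+\mathrm e^{k-B}$, valid for $B\ge1$, gives

$$
\rho_{ie}b_e\le32\tilde s_i+\Delta(4\Delta)^{-d(i,e)-1}w_e\delta^2\mathrm e^{k_e}.
$$

By (26), inequality (25) now holds with $32\sum_i\tilde s_i$ in place of $56\sum_is_i$. Moreover $w_e\le32\tilde s_i/\Delta$ for both endpoints $i$ of $e$, so $3\sum_ew_e\le48\sum_i\tilde s_i$. The rest of the argument is unchanged, which proves Proposition 1. ∎

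## Appendix E: Proof of Theorem 2

The upper bound follows from Theorem 1 by letting $R\to\infty$. For the lower bound we use a testing lemma.

**Lemma 4.** *Under $P_0$, let all link samples be independent and uniform on $\{\pm1/2\}$. For each $e$ in a set $\mathcal E'$, let $P_e$ differ only in that the samples of link $e$ have mean $\chi_e\in(0,1/8]$. Suppose that*

$$256\,n_e\chi_e^2\le A_e\quad\text{and}\quad\sum_{e\in\mathcal E'}\mathrm e^{-A_e}>\delta.$$

*If an event $B$ has $P_e(B)\le\delta$ for all $e\in\mathcal E'$, then $P_0(B)\le3/4$.*

*Proof.* The likelihood ratios $L_e=dP_e/dP_0$ are independent under $P_0$. They satisfy

$$
\mathbb E_0L_e^2=(1+4\chi_e^2)^{n_e}\le\mathrm e^{A_e/64},\qquad \mathbb E_0L_e^{-1}=(1-4\chi_e^2)^{-n_e}\le\mathrm e^{A_e/32}.
$$

If some $A_e\le16\ln(1/\delta)$, the Cauchy–Schwarz inequality gives

$$P_0(B)\le\big(P_e(B)\,\mathbb E_0L_e^{-1}\big)^{1/2}\le\delta^{1/4}<3/4.$$

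Otherwise $S=\sum_e\mathrm e^{-A_e/2}\ge\delta^{-8}\sum_e\mathrm e^{-A_e}>4^7$. The mixture $L=S^{-1}\sum_e\mathrm e^{-A_e/2}L_e$ has mean $1$ and variance at most $1/S$ under $P_0$. Therefore

$$P_0(B)\le\mathbb E_0[L\mathbf 1_B]+\mathbb E_0|L-1|\le\delta+S^{-1/2}<3/4.\qquad∎$$

*The exposure term.* Take $\mathcal X_i=[0,1]$ and $f_i(x)=1-x$. On each link set

$$
\begin{aligned}
\varphi_e&=\max\{x_j-(1-\beta_e)x_i,\ x_i-(1-\beta_e)x_j\}-\beta_e,\\
h_e&=\theta_e+4\gamma_e(\max\{x_i,x_j\}-1),
\end{aligned}
$$

where $\theta_e\in\{\pm1/2\}$ has mean $\chi_e\in[0,\gamma_e]$. Assumptions 1–4 hold, and $|h_e|\le1$.

Write $\ell_i=1-y_i$. The proximity constraints say that $\ell_j\ge(1-\beta_e)\ell_i$ in both directions on each link. The stochastic constraint on $e$ says that both endpoints have $\ell\ge\chi_e/(4\gamma_e)$. Whenever it holds, following a path of maximal influence gives

$$\ell_i\ge\rho_{ie}\chi_e/(4\gamma_e)\quad\text{for every agent }i.$$

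Under $P_0$ all means are zero. The all-ones decision is then optimal, and $\ell_i$ is the loss of agent $i$.

Fix $i$ and $0<s<s_i$. Set

$$
\mathcal E'=\{e:\rho_{ie}>s\},\qquad \chi_e=\frac{\gamma_es}{16\rho_{ie}},\qquad A_e=\frac{n_e\gamma_e^2s^2}{\rho_{ie}^2}.
$$

By (4), these satisfy the hypotheses of Lemma 4. Safety implies $P_e(\ell_i<s/64)\le\delta$ for each $e\in\mathcal E'$. Hence $P_0(\ell_i\ge s/64)\ge1/4$. Letting $s\uparrow s_i$ gives $\mathbb E_0\ell_i\ge s_i/256$. The instance $P_0$ does not depend on $i$, so $\mathcal R\ge\sum_is_i/256$.

*The cost term.* Take $\mathcal X_i=[0,1]$, $\varphi_e=-\beta_e$, $h_e=-\gamma_e$ and $f_i=\theta_ix$. Let $\theta_i\in\{\pm1\}$ have mean $\pm1/(4\sqrt{n_i})$, with independent uniform signs.

Compare each of the two sample laws of agent $i$ with fair signs, using the $\chi^2$ divergence. This shows that their total variation distance is at most $\sqrt{\mathrm e^{1/16}-1}<0.26$. The average loss of agent $i$ is therefore at least $0.74/(8\sqrt{n_i})$. So $\mathcal R\ge\frac1{11}\sum_in_i^{-1/2}$.

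Averaging the two lower bounds proves (17). ∎

## Appendix F: Proofs of Corollaries 1 and 2

Write $\rho=1-\beta$. Suppose that $J$ links lie within distance $d$ of agent $i$, and that each has at most $n$ samples. Definition (4) then gives

$$
s_i\ge\rho^d\min\Big\{1,\sqrt{\ln(J/\delta)/(\gamma^2n)}\Big\}. \tag{28}
$$

*Corollary 1.* The upper bound follows from Proposition 1 with $R\to\infty$, because $(d+1)\rho^{2d}\le1/\beta$. The default decision gives $\mathcal R\le N$.

Regular graphs of arbitrarily large girth exist [20]. On a graph as in the statement, take $d=\lfloor1/\beta\rfloor$. Then $\rho^d\ge1/4$ and $J\ge(\Delta-1)^{1/\beta}$. Inequality (28) and Theorem 2 give the lower bound.

For approximate consensus, join the roots of two complete $(\Delta-1)$-ary trees of depth $D=\lfloor1/(8\beta)\rfloor$. Let $\mathcal L$ be the set of leaves of the first tree. Take $\mathcal X_i=[0,1]$ and $x_i^*=\frac12+\beta\operatorname{dist}(i,\mathcal L)\le1$.

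Give the agents of the second tree the costs $[x_i^*-x]_+$, and all other agents cost zero. On the link at each leaf $j\in\mathcal L$, set $h_e=\theta_e+4\gamma(x_j-\frac12)$. On all other links set $h_e=-\gamma$. Under $P_0$ the point $x^*$ is feasible and has cost zero. Put

$$
A=\tfrac12\ln(|\mathcal L|/\delta),\qquad b=\min\Big\{\frac18,\frac{\sqrt{A/n}}{64\gamma}\Big\}.
$$

If one leaf link has mean $4\gamma b$, condition (2) still holds. Its constraint forces $y_i\le x_i^*-b$ throughout the second tree, since each agent there is equally far from all leaves in $\mathcal L$. By Lemma 4, each of these $N/2$ agents loses at least $b/4$ in expectation under $P_0$. Finally, $\ln|\mathcal L|\ge\ln(\Delta-1)/(16\beta)$, which gives (18). ∎

*Corollary 2.* Put $\vartheta=\ln(1/\rho)/\ln(\Delta-1)$. A link has $n_e=1$ with probability $T^{-\alpha}$. Applying (28) to one incident link gives $s_i\ge T^{-1/2}$ and $\mathbb Es_i\ge T^{-\alpha}$, on any graph.

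On the regular graphs, at least $T^\alpha$ links lie within distance $d=\lceil\alpha\log_{\Delta-1}T\rceil$ of agent $i$. With probability at least $1-1/\mathrm e$, one of them has $n_e=1$. In that case $s_i\ge\rho^d\ge\rho T^{-\alpha\vartheta}$. Theorem 2 now gives the lower bounds.

For the upper bound fix $0<\zeta<\xi$. Choose $r\ge1$ with $r\vartheta>1$ and $r\zeta<\alpha$. Since $n_e^{-1/2}\le(U_eT)^{-\zeta}$, definition (16) and Jensen's inequality give

$$
\mathbb E\tilde s_i\le CT^{-\zeta}\Big(\sum_e(d(i,e)+1)^{r/2}\rho^{\,r\,d(i,e)}\ \mathbb EU_e^{-r\zeta}\Big)^{1/r},
$$

where $C$ depends only on $\Delta,\gamma,\delta$. The moment is finite because $r\zeta<\alpha$. At most $\Delta(\Delta-1)^d$ links lie at distance $d$, and $(\Delta-1)\rho^r<1$. So the sum is bounded independently of the graph, and Proposition 1 gives $\mathbb E\mathcal R/N=O(T^{-\zeta})$.

On a square grid, $O(d+1)$ links lie at distance $d$. The same argument then works with $r=1$ for every $\zeta<\min\{1/2,\alpha\}$. ∎
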